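\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exmp}{Example}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\spn}{\operatorname{span}}

\title{\LARGE \bf On the Exact Linearization of General Discrete-Time Flat Systems by Prolongations and Prelongations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We study discrete-time systems with $n$ states and $m$ inputs that are flat around an equilibrium, where both forward- and backward-shifts may occur. We prove that, after invertible generalized transformations, every such system becomes static feedback linearizable by prelongations and prolongations. Their total number is the least dimension $d$ of a linearizing feedback for the given flat output, and no constant rank condition is needed. This was known for forward-flat systems, for backward-flat systems, and for two-input systems with an $(x,u)$-flat output. Under a constant rank condition, ordinary static transformations suffice, with at most $(m+1)d$ one-fold steps. Under the same condition, at most $d$ steps give generic static feedback linearizability in the analytic two-input case. For $x$-flat outputs, analyticity or the rank condition implies $d\le(m-1)(n-m)$, and we construct systems for which no flat output does better. Finally, we give flat systems that have no $(x,u)$-flat output and thus lie outside the earlier results.
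\end{abstract}

\section{Introduction}
Flatness, which goes back to Fliess, L\'evine, Martin and Rouchon \cite{FLMR}, means that the trajectories of a control system can be put in bijection with those of a freely assignable output. Every flat system can be linearized by an endogenous dynamic feedback, and it is natural to ask how simple this feedback can be made. In continuous time, prolongations of a transformed input suffice for two-input systems with an $(x,u)$-flat output \cite{GKS20}. Related results can be found in \cite{NRL,HGS}.

In discrete time, the bijection may involve past as well as future values \cite{DKS,GM}. If only future values or only past values occur, the system is called forward-flat or backward-flat. Both properties can be tested \cite{KDS,SKStest,KSS}. For the general class, a linearizing dynamic feedback was constructed in \cite{DKS}. In \cite[Thm.~4.4]{KDGS}, suitable forward-shifts of the flat output are used as a new input. This turns one part of the feedback into prolongations, but leaves the remaining controller dynamics without a particular structure.

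Schrotshamer, Kolar and Sch\"oberl introduced prelongations, i.e., shift chains that store past values of functions of the system variables. They showed in \cite{SKS25} that prelongations and prolongations together linearize two-input systems with an $(x,u)$-flat output. In \cite{SKS26}, which is our starting point, they allow $m$ inputs and treat the two one-sided classes. Forward-flat systems are linearized by prolongations and backward-flat systems by prelongations. The construction uses generalized transformations, which involve shifts of the variables, and it needs the ranks met in a stepwise procedure to be constant.

In this contribution, we treat all flat systems. Let $d$ be the least dimension of a linearizing feedback for a given flat output. All results are local around an equilibrium.
\begin{itemize}
\item For every $m$ and every flat output, generalized transformations and a total of $d$ prelongations and prolongations linearize the system. No rank is assumed constant (Theorem~\ref{thm:main}).
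\item Under a constant rank condition, at most $(m+1)d$ one-fold steps with ordinary static transformations suffice, and $d$ steps suffice for $(x,u)$-flat outputs (Theorem~\ref{thm:static}).
\item Under the same condition, for analytic data and $m=2$, at most $d$ such steps give a generically static feedback linearizable system (Theorem~\ref{thm:two}).
\item For $x$-flat outputs, analyticity or the rank condition gives $d\le(m-1)(n-m)$. For all $n>m\ge2$ this is optimal, even if the flat output may be replaced by any other (Theorem~\ref{thm:bound}).
\end{itemize}
A flat output is assumed to be given, and we do not provide a flatness test.

Section~\ref{sec:two} describes flatness in terms of the past and the future of a system. Section~\ref{sec:three} contains the four theorems. The examples of Section~\ref{sec:four} show that the class covered is strictly larger than before, and that Theorem~\ref{thm:main} cannot in general be realized by static steps.

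\paragraph*{Notation}
We follow \cite{SKS26} and write $h_{[k]}=\delta^kh$ for the $k$th shift of $h$, $k\in\mathbb{Z}$, and $h^+=h_{[1]}$. For integer multi-indices $A=(a_j)$ and $B=(b_j)$, the family $y_{[A,B]}$ consists of the $y^j_{[k]}$ with $a_j\le k\le b_j$. The families $y_{[A]}$, $y_{<A}$ and $y_{\ge A}$ are defined by $k=a_j$, $k<a_j$ and $k\ge a_j$. An integer stands for the constant multi-index, inequalities hold componentwise, and $\#A=\sum_ja_j$.

\section{Flatness of discrete-time systems}\label{sec:two}
Consider a system
\begin{equation}\label{eq:sys}
x^+=f(x,u),\qquad \dim(x)=n,\quad\dim(u)=m,
\end{equation}
where $f$ is smooth and $\operatorname{rank}(\partial_{(x,u)}f)=n$, near an equilibrium. As in \cite{DKS}, we complete $f$ by $m$ functions $\zeta=g(x,u)$ to a local diffeomorphism and describe trajectories by the coordinates $(\zeta_{<0},x,u_{\ge0})$. By a \emph{function} we mean the germ, at the equilibrium trajectory, of a smooth function of finitely many of these coordinates. The shift $\delta$ acts bijectively on functions.

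For a family $S$ of functions, $\langle S\rangle$ is the set of smooth functions of finitely many members of $S$. We write $[S]$ for the real span of the differentials of the members of $S$ \emph{at the equilibrium}. The space $M=[\zeta_{<0},x,u_{\ge0}]$ is a module over $\Lambda=\RR[\delta,\delta^{-1}]$. We call $S$ a \emph{coordinate system} if its differentials form a basis of $M$ and $\langle S\rangle$ contains all functions.

The \emph{past} and the \emph{future} of \eqref{eq:sys} are
\begin{align*}
\cP&=\langle\zeta_{<0},x\rangle=\langle x_{<0},u_{<0}\rangle,\\
\cF&=\langle x,u_{\ge0}\rangle=\langle x_{\ge0},u_{\ge0}\rangle .
\end{align*}
They satisfy $\delta^{-1}\cP\subset\cP$, $\delta\cF\subset\cF$ and
\begin{equation}\label{eq:PF}
\begin{aligned}
\cP\cap\cF&=\langle x\rangle, & \delta\cP\cap\cF&=\langle x,u\rangle,\\
[\cP]\cap[\cF]&=[x], & [\cP]+[\cF]&=M .
\end{aligned}
\end{equation}
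Time reversal exchanges $\delta$ with $\delta^{-1}$, $u$ with $\zeta_{[-1]}$, and $\cP$ with $\cF$.

\begin{defn}\label{def:flat}
The system \eqref{eq:sys} is \emph{flat} if there is an $m$-tuple $y$ of functions, called a flat output, such that $x$ and $u$ are functions of finitely many forward- and backward-shifts of $y$. Flat outputs $y=\varphi(x,u)$ and $y=\varphi(x)$ are called $(x,u)$-flat and $x$-flat.
\end{defn}

The $m$ differentials $\dd y^j$ generate the $\Lambda$-module $M$, which contains the free submodule of rank $m$ generated by $\dd u$. Hence they form a $\Lambda$-basis, and the shifts of $y$ form a coordinate system. Since $\dd x$ and $\dd u$ also generate $M$, every component of $y$ is needed to express $(x,u)$.

Let $R_1=(r_{1,j})$ and $R_2=(r_{2,j})$ be the smallest integer multi-indices with $x,u\in\langle y_{[-R_1,R_2]}\rangle$. By \eqref{eq:sys}, $x\in\langle y_{[-R_1,R_2-1]}\rangle$. We put
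\[
R=(r_j)=R_1+R_2,\qquad d=\#R-n ,
\]
and note that
\begin{equation}\label{eq:incl}
\cP\subset\cP_y:=\langle y_{<R_2}\rangle,\qquad
\cF\subset\cF_y:=\langle y_{\ge-R_1}\rangle .
\end{equation}
Forward-flatness means that $\cF=\cF_y$ for some flat output, and backward-flatness means that $\cP=\cP_y$ for some flat output.

If $\cP=\langle y_{<B}\rangle$ and $\cF=\langle y_{\ge A}\rangle$, then \eqref{eq:PF} gives $\langle x\rangle=\langle y_{[A,B-1]}\rangle$ and $\langle x,u\rangle=\langle y_{[A,B]}\rangle$. The system is then static feedback equivalent to a Brunovsky normal form, and we call $y$ a \emph{linearizing output}. Suppose that an endogenous dynamic feedback in the sense of \cite{DKS} makes the closed loop static feedback linearizable. A linearizing output of the closed loop is then a flat output of \eqref{eq:sys}, and by the minimality of $R_1$ and $R_2$ its number $d$ is at most the dimension of the feedback.

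\section{Exact linearization}\label{sec:three}
By the above, a linearizing extension has to close the two gaps in \eqref{eq:incl}. Prolongations enlarge the past and prelongations enlarge the future. In the cases of \cite{SKS26}, only one gap is present.

\subsection{Linearization of Multi-Input Flat Systems}
We choose the shift chains by linear algebra in $M$, so that only ranks at the equilibrium matter. The first lemma is a variant of the classical selection of a basis from a controllability matrix.

\begin{lem}\label{lem:select}
Let $y$ be a flat output, $A$ a multi-index and $U\subset M$ a subspace.
\begin{itemize}
\item[(a)] If $\delta^{-1}U\subset U$, $U+[y_{\ge A}]=M$ and $\dim(U\cap[y_{\ge A}])<\infty$, then $M=U\oplus[y_{\ge\kappa}]$ for some $\kappa\ge A$.
\item[(b)] If $\delta U\subset U$, $U+[y_{<A}]=M$ and $\dim(U\cap[y_{<A}])<\infty$, then $M=U\oplus[y_{<\mu}]$ for some $\mu\le A$.
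\end{itemize}
\end{lem}
\begin{proof}
Consider the multi-indices $\kappa\ge A$ with $U+[y_{\ge\kappa}]=M$. For each of them, $U\cap[y_{\ge A}]$ maps onto $[y_{\ge A}]/[y_{\ge\kappa}]$, so $\#\kappa$ is bounded. Take one with $\#\kappa$ maximal and put $U'=U\cap[y_{\ge\kappa}]$. If an element of $U'$ had a nonzero coefficient at $\dd y^j_{[\kappa_j]}$, we could increase $\kappa_j$ by one. Therefore $\delta^{-1}U'\subset U'$. Repeated backward-shifts move any nonzero element out of $[y_{\ge\kappa}]$, so $U'=0$. Part (b) follows by time reversal.
\end{proof}

\begin{lem}\label{lem:coord}
Let $S$ be a family of functions whose differentials form a basis of $M$. If $\langle S\rangle$ contains all but finitely many shifts of the components of a flat output $y$, then $S$ is a coordinate system.
\end{lem}
\begin{proof}
Let $t$ be the finite tuple of exceptional shifts, and express $S$ by the shifts of $y$. Since $[S]=M$, some finite subfamily $S_0$ has an invertible Jacobian $\partial_tS_0$. The implicit function theorem expresses $t$ by $S_0$ and finitely many of the other shifts of $y$.
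\end{proof}

We can now state the main result.

\begin{thm}\label{thm:main}
Let \eqref{eq:sys} be flat around an equilibrium, and let $y$ be any flat output. There are multi-indices $D_1,D_2\ge0$ with $\#D_1+\#D_2=d$, and an $m$-tuple $\bar\zeta$ of constant linear combinations of shifts of $y$, such that with $\bar u=y_{[R_2-D_2]}$ the following holds.
\begin{itemize}
\item[(i)] The generalized transformations $u\mapsto\bar u$ and $\zeta\mapsto\bar\zeta$ are invertible, separately and jointly. That is, $(\zeta_{<0},x,\bar u_{\ge0})$, $(\bar\zeta_{<0},x,u_{\ge0})$ and $(\bar\zeta_{<0},x,\bar u_{\ge0})$ are coordinate systems.
\item[(ii)] Let $\xi=(\bar\zeta_{[-D_1,-1]},x,\bar u_{[0,D_2-1]})$ and $v=\bar u_{[D_2]}$. Then $u=\hat\Phi_u(\xi,v)$, and $\bar\zeta^j=\bar g^j(\xi,v)$ whenever $D_{1,j}\ge1$. The prelonged and prolonged system
\begin{equation}\label{eq:ext}
\begin{aligned}
\bar\zeta^+_{[-D_1,-2]}&=\bar\zeta_{[-D_1+1,-1]}\\
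\bar\zeta^{j,+}_{[-1]}&=\bar g^j(\xi,v)\qquad(D_{1,j}\ge1)\\
x^+&=f(x,\hat\Phi_u(\xi,v))\\
\bar u^+_{[0,D_2-1]}&=\bar u_{[1,D_2]}
\end{aligned}
\end{equation}
with state $\xi$ and input $v$ is static feedback linearizable, with linearizing output $y$.
\item[(iii)] If $y=\varphi(x,u)$, one can take $D_1\le R_1$, $D_2\le R_2$ and $\bar\zeta=y_{[D_1-R_1]}$. The two kinds of chains then decouple: $u$ is a function of $(x,\bar u_{[0,D_2]})$, and each $\bar g^j$ is a function of $(\bar\zeta_{[-D_1,-1]},x,u)$.
\end{itemize}
\end{thm}

\begin{proof}
\emph{Step 1.} We construct a flat output $\hat y$, consisting of constant linear combinations of shifts of $y$, and a multi-index $K$ such that
\begin{equation}\label{eq:hat}
[\hat y_{<0}]\subset[\cP],\quad [\cF]+[\hat y_{<0}]=M,\quad[\hat y_{\ge-K}]=[\cF_y].
\end{equation}
If $y=\varphi(x,u)$, then $y_{<0}\subset\cP$ and $y_{\ge0}\subset\cF$, and we take $\hat y=y$ and $K=R_1$.

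In general, $[\cP]$ is a torsion-free module over $\RR[\delta^{-1}]$, generated by $\dd x_{[-1]}$ and $\dd u_{[-1]}$. It is therefore free. A basis $\omega$ of it is also a $\Lambda$-basis of $M=\bigcup_k\delta^k[\cP]$, so $\omega=T\,\dd y_{[-R_1]}$ with $T\in GL_m(\Lambda)$. By the Birkhoff--Grothendieck theorem, which holds over any field \cite{HM}, every such matrix factors as
\[
T=T_-\operatorname{diag}(\delta^{k_1-1},\dots,\delta^{k_m-1})\,T_+
\]
with $T_-\in GL_m(\RR[\delta^{-1}])$, $T_+\in GL_m(\RR[\delta])$ and integers $k_j$. Put $K=(k_j)$ and $\hat y=\operatorname{diag}(\delta^{k_j})T_+y_{[-R_1]}$. This is a flat output, because the matrices are invertible over $\Lambda$. Moreover, $\dd\hat y_{[-1]}=T_-^{-1}\omega$ and $\dd\hat y_{[-K]}=T_+\dd y_{[-R_1]}$. Thus $[\hat y_{<0}]=[\cP]$ and $[\hat y_{\ge-K}]=[\cF_y]$, which gives \eqref{eq:hat}.

\emph{Step 2.} Since $[\cF]\cap[\hat y_{<0}]\subset[x]$, Lemma~\ref{lem:select}(b) yields $\mu\le0$ such that $\bar\zeta=\hat y_{[\mu]}$ satisfies
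\begin{equation}\label{eq:d1}
M=[\bar\zeta_{<0}]\oplus[\cF].
\end{equation}
From $[\cF]\subset[\hat y_{\ge-K}]$ we get $D_1:=K+\mu\ge0$. Intersecting \eqref{eq:d1} with $[\cP]$, and the result with $[\cF_y]$, gives
\begin{equation}\label{eq:d2}
\begin{aligned}
{[\cP]}&=[\bar\zeta_{<0}]\oplus[x],\\
[\cP]\cap[\cF_y]&=[\bar\zeta_{[-D_1,-1]}]\oplus[x].
\end{aligned}
\end{equation}

\emph{Step 3.} By \eqref{eq:PF} and \eqref{eq:incl}, Lemma~\ref{lem:select}(a) applies to $y$, $U=[\cP]$ and $A=-R_1$. If $y=\varphi(x,u)$, then $R_1\ge0$ and we apply it with $A=0$ instead. We obtain $\kappa\ge A$ such that $\bar u=y_{[\kappa]}$ satisfies
\begin{equation}\label{eq:d3}
M=[\cP]\oplus[\bar u_{\ge0}].
\end{equation}
From $[\cP]\subset[y_{<R_2}]$ we get $D_2:=R_2-\kappa\ge0$. Intersect \eqref{eq:d3} with $[\cF_y]\supset[\bar u_{\ge0}]$ and then with $[\cP_y]\supset[\cP]$. Together with \eqref{eq:d2}, this gives
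\begin{equation}\label{eq:d4}
[y_{[-R_1,R_2-1]}]=[\bar\zeta_{[-D_1,-1]}]\oplus[x]\oplus[\bar u_{[0,D_2-1]}].
\end{equation}
In particular, $\#D_1+\#D_2=d$.

\emph{Step 4.} By \eqref{eq:d1}--\eqref{eq:d3}, the differentials of each family in (i) form a basis of $M$. For large $k$, the functions $y_{[-k]}$ lie in both $\cP$ and $\langle\bar\zeta_{<0}\rangle$, and the functions $y_{[k]}$ lie in both $\cF$ and $\langle\bar u_{\ge0}\rangle$. So (i) follows from Lemma~\ref{lem:coord}.

The functions $\bar\zeta_{[-D_1,-1]}$ are linear in the shifts of $y$. By \eqref{eq:d4} they therefore depend only on $y_{[-R_1,R_2-1]}$, as do the other components of $\xi$. Again by \eqref{eq:d4}, the map $y_{[-R_1,R_2-1]}\mapsto\xi$ is a local diffeomorphism. Since $v=y_{[R_2]}$, the set $\langle\xi,v\rangle=\langle y_{[-R_1,R_2]}\rangle$ contains $u$ and $\xi^+$. The equations \eqref{eq:ext} express $\xi^+$ by $(\xi,v)$, so they are the Brunovsky normal form written in the state $\xi$. This proves (ii).

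In case (iii) we have $\mu\le0\le\kappa$. Hence $D_1\le R_1$, $D_2\le R_2$, $\bar\zeta_{<0}\subset\cP$ and $\bar u_{\ge0}\subset\cF$. In the identity $u=\hat\Phi_u(\xi,v)$, set the coordinates $\zeta_{<0}$ to their equilibrium values. This leaves $u$, $x$ and $\bar u_{\ge0}$ unchanged and turns $\bar\zeta_{<0}$ into functions of $x$, which proves the claim on $u$. If $\mu_j=0$, then $\bar\zeta^j=\varphi^j(x,u)$. If $\mu_j<0$, then $\bar\zeta^j\in\cP$, and fixing $u_{\ge0}$ in the same way shows that $\bar\zeta^j\in\langle\bar\zeta_{[-D_1,-1]},x\rangle$.
\end{proof}

\begin{rem}
In (iii), $R_1=0$ forces $D_1=0$ and $R_2=0$ forces $D_2=0$. These two cases are the linearizations of \cite[Thms.~1 and 2]{SKS26}, apart from the block-triangular form, with one block left unextended, that is obtained there from constant ranks. Taking $\bar u=y_{[\kappa]}$ as a new input is due to \cite{KDGS}. Steps 1 and 2 show that the controller state which remains there can always be arranged in prelongation chains.
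\end{rem}

\subsection{Linearization with Static Transformations}
We now allow only ordinary static transformations. Let $h$ be a function of $(x,u)$. If $\dd h\notin[x]$, we can take $h$ as one component of a transformed input and prolong it once. This \emph{one-fold prolongation} has the state $(x,h)$. If $\dd h\notin[x^+]$, we can add the equation $z^+=h(x,u)$ and keep the input. This \emph{one-fold prelongation} has the state $(h_{[-1]},x)$. Each of these \emph{static steps} produces a submersive system with the same functions and the same shift, so steps can be iterated. Their effect is as follows.
\begin{itemize}
\item A prolongation adjoins to $\cP$ a function $\eta\in\delta\cP\cap\cF$ with $\dd\eta\notin[\cP]$, and leaves $\cF$ unchanged.
\item A prelongation adjoins to $\cF$ a function $\theta\in\cP\cap\delta^{-1}\cF$ with $\dd\theta\notin[\cF]$, and leaves $\cP$ unchanged.
\end{itemize}
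By \eqref{eq:PF}, every such $\eta$ or $\theta$ defines a static step.

\begin{defn}\label{def:reg}
A flat output is \emph{regular} if, for every integer $k$, the matrices $J_k=\partial_{u_{\ge0}}y_{<k}$ and $\partial_{\zeta_{<0}}y_{\ge k}$ have constant rank near the equilibrium.
\end{defn}

Each of these matrices has only finitely many nonzero entries. The condition is the two-sided form of the usual hypothesis of the dynamic extension algorithm (cf.\ \cite{DM,G93}), and the next lemma applies the idea of that algorithm in both time directions.

\begin{lem}\label{lem:chain}
For a regular flat output $y$, there are shifts $\eta_1,\dots,\eta_\alpha$ and $\theta_1,\dots,\theta_\beta$ of components of $y$, with $\alpha+\beta=d$, such that $\cP^i=\langle\cP,\eta_1,\dots,\eta_i\rangle$ and $\cF^l=\langle\cF,\theta_1,\dots,\theta_l\rangle$ satisfy
\begin{align*}
\eta_{i+1}&\in\delta\cP^i, & \dd\eta_{i+1}&\notin[\cP^i], & \cP^\alpha&=\cP_y,\\
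\theta_{l+1}&\in\delta^{-1}\cF^l, & \dd\theta_{l+1}&\notin[\cF^l], & \cF^\beta&=\cF_y .
\end{align*}
\end{lem}
\begin{proof}
Let $\mathcal{Q}_k$ be generated by $\cP$ and the $y^j_{[s]}$ with $s<\min(k,r_{2,j})$. Then $\mathcal{Q}_k=\cP$ for $k\ll0$, $\mathcal{Q}_k=\cP_y$ for $k\gg0$, and $\mathcal{Q}_k\subset\mathcal{Q}_{k+1}\subset\delta\mathcal{Q}_k$.

At any point, a linear relation among the rows of $J_k$ is a combination of the $\dd y_{<k}$ that lies in the span of $\dd\zeta_{<0}$ and $\dd x$. By \eqref{eq:incl}, it involves no $y^j_{[s]}$ with $s\ge r_{2,j}$. So $J_k$ still has constant rank after these rows are deleted.

For increasing $k$, select among the new generators of $\mathcal{Q}_{k+1}$ a maximal set whose differentials are independent modulo $[\mathcal{Q}_k]$. Since the ranks are constant, the other generators are functions of $\cP$ and of the shifts selected so far. Listing the selected shifts in order gives the $\eta_i$. Time reversal gives the $\theta_l$.

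Finally, consider the natural map
\[
[\cP_y]\cap[\cF_y]\to[\cP_y]/[\cP]\oplus[\cF_y]/[\cF].
\]
Its kernel is $[x]$, and it is onto because $[\cP]+[\cF]=M$. Hence $\#R-n=\alpha+\beta$.
\end{proof}

\begin{thm}\label{thm:static}
Let $y$ be a regular flat output of \eqref{eq:sys}. Let $q\ge0$ be the least integer such that every component of $y$ has a shift in $\langle\zeta_{[-q,-1]},x,u\rangle$. Then $q\le d$, and $mq+\beta$ one-fold prelongations followed by $\alpha$ one-fold prolongations render the system static feedback linearizable, with linearizing output $y$. The number of static steps is
\[
d+mq\le(m+1)d ,
\]
and it equals $d$ if $y=\varphi(x,u)$.
\end{thm}
\begin{proof}
Note that $\langle\zeta_{[-q,-1]},x,u\rangle=\delta\cP\cap\delta^{-q}\cF$. Lemma~\ref{lem:chain} gives $\cP_y\subset\delta^\alpha\cP$ and $\cF_y\subset\delta^{-\beta}\cF$. Since $y_{[R_2]}\subset\delta\cP_y\cap\cF_y$, we get $y_{[R_2-\alpha]}\subset\delta\cP\cap\delta^{-d}\cF$, so $q\le d$. By the definition of $q$,
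\begin{equation}\label{eq:alt}
\text{every }y^j_{[s]}\text{ lies in }\cP\text{ or in }\delta^{-q}\cF .
\end{equation}

First adjoin the components of $\zeta_{[-1]},\dots,\zeta_{[-q]}$, in this order. These are $mq$ prelongations, after which the future is $\delta^{-q}\cF$.

Suppose that the future is $\delta^{-q}\cF^l$ with $l<\beta$. The function $\delta^{-q}\theta_{l+1}$ lies in $\delta^{-q-1}\cF^l$, and its differential is not in $[\delta^{-q}\cF^l]$. By \eqref{eq:alt} it lies in $\cP$, so it defines a prelongation. After $\beta$ such steps, the future is $\delta^{-q}\cF_y$ and the past is still $\cP$.

No $\eta_i$ lies in $\cP$, so by \eqref{eq:alt} all of them lie in the current future. They therefore define $\alpha$ successive prolongations. The final system has the past $\langle y_{<R_2}\rangle$ and the future $\langle y_{\ge-R_1-q}\rangle$.
\end{proof}

\begin{rem}
The proof shows that prelongations alone make a system with a regular flat output forward-flat. By time reversal, prolongations alone make it backward-flat. Static steps correspond to the state splittings of symbolic dynamics, and Theorem~\ref{thm:static} is a smooth counterpart of Williams' decomposition theorem \cite{W}.
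\end{rem}

\subsection{Linearization of Two-Input Flat Systems}
The count in Theorem~\ref{thm:static} cannot in general be lowered to $d$ if $y$ is to become a linearizing output, see Example~\ref{ex:penta}. For two inputs we can reach $d$ by dropping this requirement.

In this subsection, $f$, $g$ and $y$ are analytic, and spans are taken over the field of meromorphic germs. For $k\ge0$ let
\begin{align*}
H_k&=\spn\{\dd x\}\cap\spn\{\dd x_{[k]}\}\\
&=\spn\{\dd\cP\}\cap\spn\{\dd(\delta^k\cF)\},
\end{align*}
so that $H_{k+1}=H_k\cap\delta H_k$. Up to shifts, these are the codistributions of \cite{AKM}. It is shown there that a system is \emph{generically} static feedback linearizable if and only if all $H_k$ are integrable and $H_k=0$ for large $k$. If the pointwise intersections also have constant dimension near the equilibrium, this is the dual form of the test in \cite{G86} and gives linearizability around the equilibrium.

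The proof below differentiates with respect to the extreme shifts of the flat output, a device used for forward-flat systems in \cite{KSD}.

\begin{thm}\label{thm:two}
Let \eqref{eq:sys} be analytic with $m=2$, and let $y$ be an analytic regular flat output. Then at most $d$ static steps, in a suitable order, lead to a generically static feedback linearizable system.
\end{thm}
\begin{proof}
Suppose that $i+l$ steps have led to a system with past $\cP^i$ and future $\cF^l$. We write $x,u,\zeta,\cP,\cF,H_k$ for the objects of this system. Its multi-indices $R_1$ and $R_2$ are the original ones. If $(i,l)=(\alpha,\beta)$, then $y$ is a linearizing output. Otherwise, we show that one static step increases $i$ or $l$, or else the system is already generically linearizable.

Put $\tau=y^1_{[r_{2,1}]}$ and $\sigma=y^1_{[-r_{1,1}]}$, and let $\partial_\tau,\partial_\sigma$ be the corresponding vector fields in the coordinates given by the shifts of $y$. The field $\partial_\tau$ annihilates $\cP_y$, and $\partial_\sigma$ annihilates $\delta\cF_y$. In particular, $\partial_\tau x=0$ and $\partial_\sigma x^+=0$. By the minimality of $R_1$ and $R_2$, the vectors $\partial_\tau u$ and $\partial_\sigma\zeta$ are not identically zero.

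If $i<\alpha$, then $\eta=\eta_{i+1}$ is a function of $(\zeta_{<0},x,u)$, and we may assume $\partial_{u^2}\eta\ne0$ at the equilibrium. Applying $\partial_\tau$ to $\eta\in\cP_y$ shows that $\partial_\tau u$ is a multiple of $(1,\lambda)$, where
\[
\lambda=-\partial_{u^1}\eta/\partial_{u^2}\eta\in\delta\cP .
\]
If $l<\beta$, then $\theta^+_{l+1}\in\delta\cF_y$ is a function of $(\zeta,x^+,u_{\ge1})$. In the same way, $\partial_\sigma\zeta$ is a multiple of $(1,\rho)$, where
\[
\rho=-\partial_{\zeta^1}\theta^+_{l+1}/\partial_{\zeta^2}\theta^+_{l+1}\in\cF .
\]

Suppose that $i<\alpha$ and that $\lambda$ is independent of $\zeta_{<0}$. Let $h(x,u)$ be $\eta$ with $\zeta_{<0}$ set to the equilibrium values. Then $\partial_{u^1}+\lambda\partial_{u^2}$ annihilates both $h$ and $\eta$, and $\partial_{u^2}h\neq0$. Hence $\langle\cP,h\rangle=\langle\cP,\eta\rangle$, and the prolongation by $h$ increases $i$. Symmetrically, if $l<\beta$ and $\rho$ is independent of $u_{\ge1}$, a prelongation increases $l$.

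If $l=\beta$, the first of these cases applies, since the entries of $\partial_\tau u$ lie in $\cF_y=\cF$. If $i=\alpha$, the second applies, since the entries of $\partial_\sigma\zeta$ lie in $\delta\cP_y=\delta\cP$.

It remains to treat the case where $\lambda$ depends on $\zeta_{<0}$ and $\rho$ depends on $u_{\ge1}$. By \eqref{eq:incl}, $H_k=0$ for large $k$. Clearly $H_0$ is integrable. Assume that $H_k$ is integrable, and work on the manifold with coordinates $(x,u_{[0,k]})$, or equivalently $(\zeta_{[0,k]},x_{[k+1]})$. Using the first and the second set of coordinates respectively, define
\begin{align*}
V&=\spn\{\partial_{u_{[0,k]}}\}, & V'&=\spn\{\partial_{u_{[1,k]}}\},\\
W&=\spn\{\partial_{\zeta_{[0,k]}}\}, & W'&=\spn\{\partial_{\zeta_{[0,k-1]}}\}.
\end{align*}
The codistribution $H_{k+1}$ has a basis of 1-forms on this manifold, and its annihilator is $V+W$. Let $\omega$ belong to such a basis. We have to show that $\dd\omega$ vanishes on $V+W$.

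It vanishes on $V\times V$ and on $W\times W$, because $V$ and $W$ are involutive. It vanishes on $V\times W'$, because $\omega$ lies in the integrable codistribution $H_k$, which annihilates $V+W'$. It vanishes on $V'\times W$ by the same argument for $\delta H_k$. What remains is the $2\times2$ matrix
\[
\Gamma_{ab}=\dd\omega(\partial_{u^a},\partial_{\zeta^b_{[k]}}),
\]
whose entries depend only on $(x,u_{[0,k]})$.

The coordinate fields $\partial_\tau$ and $\partial_{\sigma_{[k]}}$ commute, and they annihilate $x$ and $x_{[k+1]}$ respectively. So $\omega$ vanishes on both, and $\dd\omega(\partial_\tau,\partial_{\sigma_{[k]}})=0$. This reads
\[
(\Gamma_{11}+\rho_{[k]}\Gamma_{12})+\lambda(\Gamma_{21}+\rho_{[k]}\Gamma_{22})=0 .
\]
Only $\lambda$ depends on $\zeta_{<0}$, so both brackets vanish. Within the brackets, only $\rho_{[k]}$ depends on $u_{\ge k+1}$. Hence $\Gamma=0$, and $H_{k+1}$ is integrable.
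\end{proof}

\begin{rem}
Compared with \cite[Prop.~14]{SKS25}, the flat output in Theorem~\ref{thm:two} may depend on arbitrarily many shifts. We do not know whether the theorem holds for $m\ge3$.
\end{rem}

\subsection{The Number of Prolongations and Prelongations}
Next, we bound $d$ in terms of $n$ and $m$. To cover all smooth flat outputs in the lower bounds, we use Taylor series at the equilibrium. Formal power series, each in finitely many coordinates, form an integral domain on which $\delta$ acts. We denote its quotient field by $\mathbb{K}$. If a variable occurs in the Taylor series of a function, then the function depends on it.

\begin{lem}\label{lem:upper}
Let $y=\varphi(x,u)$ be a flat output. There are integers $a,b\ge0$ with $a+b\le n$ such that the Taylor series of $x$ and $u$ involve only $y_{[-a,b]}$. If $y=\varphi(x)$, one can achieve $a+b\le n-m+1$. If $y$ is regular, the same statements hold for the functions $x$ and $u$ themselves.
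\end{lem}
\begin{proof}
Let $X_+=[\cP]\cap[y_{\ge0}]$ and $X_-=[\cF]\cap[y_{<0}]$. Since $y_{<0}\subset\cP$ and $y_{\ge0}\subset\cF$, we have $X_-\oplus X_+\subset[x]$ and
\[
[\cP]=[y_{<0}]\oplus X_+,\qquad[\cF]=X_-\oplus[y_{\ge0}].
\]
Suppose that the highest shift in $\omega\in X_+$ has order $k\ge1$. Deleting the terms in $\dd y_{[-1]}$ from $\delta^{-1}\omega$ gives an element of $X_+$ with highest order $k-1$. Elements with distinct highest orders are independent. Hence $[\cP]\subset[y_{<b}]$ with $b=\dim X_+$. If $y=\varphi(x)$, then $[y]\subset X_+$, and $b=\dim X_+-m+1$ suffices. Likewise, $[\cF]\subset[y_{\ge-a}]$ with $a=\dim X_-$.

The same argument applies to the spans over $\mathbb{K}$ of the differentials of Taylor series, on which $\delta$ acts semilinearly. Since $x,u\in\delta\cP\cap\cF$, this proves the claims on Taylor series.

Now let $y$ be regular, take $a,b$ from the first paragraph, and let $k$ be large. The inclusion $[\cP]\subset[y_{<b}]$ gives $\operatorname{rank}J_k-\operatorname{rank}J_b=m(k-b)$ at the equilibrium, and by regularity also nearby. So no relation among the rows of $J_k$ involves $y_{\ge b}$. The differentials of $x_{[-1]}$ and $u_{[-1]}$ are such relations, hence $R_2\le b$. Symmetrically, $R_1\le a$.
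\end{proof}

The lower bound rests on the following genericity statement, which is in the spirit of the ruled manifold criterion \cite{Ro}.

\begin{lem}\label{lem:poly}
There is a real polynomial $h(p,\tilde p)$ on $\RR^m\times\RR^m$, with $h(0,0)=0$ and $\partial_{\tilde p^m}h(0,0)\ne0$, such that
\[
\partial_s\partial_t\,h(\gamma(s),\tilde\gamma(t))\ne0
\]
for all formal curves $\gamma,\tilde\gamma$ with $\gamma'(0)\ne0$ and $\tilde\gamma'(0)\ne0$ and with coefficients in any extension field of $\RR$.
\end{lem}
\begin{proof}
Let $N=2m+1$, and let $E$ be the space of complex polynomials of degree at most $2N$. For given complex curves, the coefficients of $s^kt^l$, $1\le k,l\le N$, in $h(\gamma(s),\tilde\gamma(t))$ are $N^2$ linear forms on $E$. To see that they are independent, choose affine functions $e,\tilde e$ with $e(\gamma(s))=s+O(s^2)$ and $\tilde e(\tilde\gamma(t))=t+O(t^2)$. On the polynomials $e^k\tilde e^{\,l}$, the forms have a unitriangular matrix.

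The forms depend polynomially on the $2m(N+1)$ coefficients of order at most $N$ of the two curves. The pairs of such coefficients and of polynomials $h$ annihilated by all the forms thus constitute a variety of dimension
\[
\dim E-N^2+2m(N+1)=\dim E-1 .
\]
Its projection to $E$ lies in a proper algebraic subset. Choose a real $h$ outside this subset with $\partial_{\tilde p^m}h(0,0)\neq0$, and subtract its constant term. The $N^2$ equations then have no complex solution with $\gamma'(0)\ne0$ and $\tilde\gamma'(0)\ne0$. By the Nullstellensatz, they have none in any extension field of $\RR$.
\end{proof}

\begin{thm}\label{thm:bound}
(i) Let $y$ be a flat output of \eqref{eq:sys}. Assume that $y$ is regular, or that the system and $y$ are analytic. If $y=\varphi(x,u)$, then $d\le(m-1)n$. If $y=\varphi(x)$, then
\[
d\le(m-1)(n-m).
\]
(ii) For all $n>m\ge2$, there is an analytic forward-flat system with an analytic $x$-flat output such that \emph{every} flat output satisfies $d\ge(m-1)(n-m)$. Its time reversal is a backward-flat system with the same lower bound.
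\end{thm}
\begin{proof}
(i) Lemma~\ref{lem:upper} gives $r_j\le n$, respectively $r_j\le n-m+1$, for all $j$. Summing over $j$ gives the claim.

(ii) Let $L=n-m$ and let $h$ be as in Lemma~\ref{lem:poly}. With the state $x=(p,z)\in\RR^m\times\RR^L$, consider near the origin
\begin{align*}
p^{j,+}&=u^j\quad(j<m), & h(p,p^+)&=z^1,\\
z^{l,+}&=z^{l+1}\quad(l<L), & z^{L,+}&=u^m ,
\end{align*}
where the equation for $z^1$ is solved for $p^{m,+}$. This system is analytic, and it is submersive because $\partial_{z^1}p^{m,+}\neq0$. It has the forward-flat output $p$.

Let $y$ be any flat output and fix $j$. Since $\dd p$ generates $M$, the Taylor series of $p$ involves shifts of $y^j$. Let $y^j_{[a]}$ be the lowest and $y^j_{[b]}$ the highest of them, and put $\sigma=y^j_{[a]}$ and $\tau=y^j_{[b+1]}$. As Taylor series, $p$ involves $\sigma$ but not $\tau$, and $p^+$ involves $\tau$ but not $\sigma$. The ring homomorphism
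\[
\phi\mapsto\sum_{k,l\ge0}\partial_\sigma^k\partial_\tau^l\phi\;\frac{s^kt^l}{k!\,l!}
\]
therefore maps $p$ and $p^+$ to curves $\gamma(s)$ and $\tilde\gamma(t)$ over $\mathbb{K}$ with nonzero linear terms. It maps $z^1$ to $h(\gamma(s),\tilde\gamma(t))$, which depends on $t$ by Lemma~\ref{lem:poly}. Hence $z^1$ involves $\tau$, and $z^L=z^1_{[L-1]}$ involves $y^j_{[b+L]}$.

Thus $x$ depends on both $y^j_{[a]}$ and $y^j_{[b+L]}$, so $r_j\ge L+1$. It follows that $d\ge m(L+1)-n=(m-1)(n-m)$. Time reversal preserves flat outputs and their numbers $d$.
\end{proof}

\begin{rem}
Upper bounds like (i) are familiar, see \cite{GKS22} for continuous-time two-input systems and \cite{KSS} for backward-flat systems. The main point is (ii). Under the usual constant rank assumptions, a forward-flat system with $\operatorname{rank}(\partial_uf)=m$ has an $x$-flat output \cite[Thm.~12]{KSD}. So $(m-1)(n-m)$ is the exact worst-case number of prolongations in \cite[Thm.~1]{SKS26}, and no other endogenous feedback can lower it.
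\end{rem}

\section{Examples}\label{sec:four}
The first example gives flat systems to which the linearization theorems of \cite{SKS25,SKS26} do not apply, since all of them start from an $(x,u)$-flat output. A continuous-time flat system without such an output was given in \cite{GKS22}. The second example separates Theorems~\ref{thm:main} and~\ref{thm:static}.

\begin{exmp}\label{ex:family}
Let $c_1(s)=(s,s^2)^T$ and $c_2(s)=(s^2,s)^T$. With $2\times2$ blocks, let
\[
A=\begin{pmatrix}I&I\\0&I\end{pmatrix},\qquad B=\begin{pmatrix}0\\I\end{pmatrix}.
\]
For $k\in\mathbb{Z}$, consider near the origin the system
\[
\Sigma_k:\quad x^+=Ax+Bc_1(u^1)+A^kBc_2(u^2)
\]
with $n=4$ and $m=2$. For $k\ge0$, the functions
\[
\tilde x=x+\sum_{i=0}^{k-1}A^{k-1-i}Bc_2(u^2_{[i]})
\]
satisfy $\tilde x^+=A\tilde x+B(c_1(u^1)+c_2(u^2_{[k]}))$. With $y=(\tilde x^1,\tilde x^2)$ we get $\tilde x=(y,y^+-y)$ and
\[
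y_{[2]}-2y_{[1]}+y=c_1(u^1)+c_2(u^2_{[k]}).
\]
This equation can be solved locally for $(u^1,u^2_{[k]})$. Hence $y$ is a flat output, and
\[
\langle u^1_{[-k,-1]},x,u^2_{[0,k-1]}\rangle=\langle y_{[-k,1]}\rangle .
\]
So $k$ prelongations of $u^1$ and $k$ prolongations of $u^2$ linearize $\Sigma_k$.

To show that $2k$ is optimal, let $k\in\mathbb{Z}$, let $y$ be any flat output of $\Sigma_k$, and fix $j$. Since $u\in\langle x,x^+\rangle$, the Taylor series of $x$ involves shifts of $y^j$. Let $y^j_{[a]}$ be the lowest and $y^j_{[b]}$ the highest, and put $\ell=b-a+1\ge1$. We prove by induction on $\ell$, for all $k$ at once, that
\begin{equation}\label{eq:ell}
\ell\ge|k|+2 .
\end{equation}

If $k=0$, then $x=(p,p^+-p)$ with $p=(x^1,x^2)$, so $\ell\ge2$. Let $k\ne0$, and put $\sigma=y^j_{[a]}$ and $\tau=y^j_{[b+1]}$. We compute with Taylor series. We have $\partial_\sigma\partial_\tau(x^+-Ax)=0$, and the matrix $(B,A^kB)$ is invertible. Hence $\partial_\sigma\partial_\tau$ annihilates each $u^i$ and its square, which gives
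\[
\partial_\sigma u^i\cdot\partial_\tau u^i=0,\qquad i=1,2 .
\]
Thus each input is free of $\sigma$ or free of $\tau$. Since $x^+-Ax$ involves both variables, two cases remain.

If $u^1$ is free of $\sigma$ and $u^2$ is free of $\tau$, put
\[
\hat x=x+A^{k-1}Bc_2(u^2)=A^{-1}(x^+-Bc_1(u^1)).
\]
This is the state of $\Sigma_{k-1}$ with the input $(u^1,u^{2,+})$. If $u^1$ is free of $\tau$ and $u^2$ is free of $\sigma$, put
\[
\hat x=Ax+Bc_1(u^1)=x^+-A^kBc_2(u^2).
\]
This is the state of $\Sigma_{k+1}$ with the input $(u^{1,+},u^2)$. Both substitutions are invertible on trajectories, much like the classical Laplace transformations, so $y$ is a flat output of the new system. In both cases, $\hat x\in\langle x,x^+\rangle$ is free of $\sigma$ and of $\tau$. The induction hypothesis gives $\ell-1\ge|k\mp1|+2\ge|k|+1$, which proves \eqref{eq:ell}.

For $k\ge0$, every flat output of $\Sigma_k$ thus has $r_j\ge k+2$, i.e., $d\ge2k$. For $k=2$, the flat output found above depends only on $(x,u)$, so the bound $(m-1)n$ of Theorem~\ref{thm:bound} is attained. For $k\ge3$, the system has no $(x,u)$-flat output, since Lemma~\ref{lem:upper} would give $\ell\le4$. The family also shows that Theorem~\ref{thm:bound}(i) has no counterpart for general flat systems.
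\end{exmp}

\begin{exmp}\label{ex:penta}
Consider $x^+=u$ with $n=m=2$ and $\zeta=x$, near the origin. Define $y$ by
\begin{equation}\label{eq:penta}
y^1+u^2y^2=u^1,\qquad y^2+\zeta^1_{[-1]}y^1=\zeta^2_{[-1]} .
\end{equation}
This imitates the passage from a polygon to its short diagonals in the pentagram map \cite{Sch}. Shifting the first equation backward and the second forward gives
\[
x^1-y^2_{[-1]}x^2=y^1_{[-1]},\qquad x^2-y^1_{[1]}x^1=y^2_{[1]} .
\]
So $y$ is a flat output with $R_1=(1,1)$, $R_2=(2,2)$ and $d=4$. It is regular. Indeed, $y_{<0}\subset\cP$, and modulo $\cP$ the pairs $y$ and $y_{[1]}$ contribute exactly the independent functions $y^1$ and $y^1_{[1]}$. The other time direction is symmetric.

By Theorem~\ref{thm:main}, four prelongations and prolongations make $y$ a linearizing output. Four static steps cannot do so. The first of them would have to adjoin a function $h(x,u)$ or $h(\zeta_{[-1]},x)$ that lies in $\langle y_{[-1,1]}\rangle$ but not in $\langle x\rangle$.

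By \eqref{eq:penta}, varying $y^2_{[2]}$ keeps $x$ fixed and moves $u$ in the direction $(y^2,1)$. In the first case we therefore need $y^2\partial_{u^1}h+\partial_{u^2}h=0$. Since $y^2$ is independent of $(x,u)$, this forces $\partial_uh=0$. Likewise, varying $y^1_{[-2]}$ moves $\zeta_{[-1]}$ in the direction $(1,y^1)$, and $y^1$ is independent of $(\zeta_{[-1]},x)$. In the second case this forces $\partial_{\zeta_{[-1]}}h=0$. Hence no such first step exists, and the generalized transformations of Theorem~\ref{thm:main} cannot be replaced by static steps if both the flat output and the dimension $d$ are to be kept.
\end{exmp}

\end{document}
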